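# Exact Broadcast Averaging on Strongly Connected Digraphs with Unknown Listeners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average consensus on a fixed, strongly connected digraph whose nodes communicate by reliable broadcasts and do not know who hears them. Nodes have distinct ids in a known range $\{1,\dots,N\}$, may randomize, and send $O(\log N)$ bits and one value per broadcast. We give an algorithm that reaches the exact average in $\chi^{O(1)}N^{o(1)}$ expected rounds. Here $\chi$ measures the length and congestion of the round trips needed to pair up an arbitrary set of nodes. The algorithm is not told the graph, $\chi$, or any out-degree, and it also runs in the asynchronous gossip model. We then prove a lower bound that applies to each topology separately. Given any strongly connected digraph $G$, consider the networks obtained by inserting at most two relay nodes in each link and adding arbitrary links. For binary values and $N$ at least twice the largest such network's size, we determine the optimal averaging time on this family, up to a polynomial and a factor $N^{o(1)}$. It is the larger of the diameter of $G$ and the cost of covering its links by short, lightly overlapping closed walks. Our single algorithm attains this for every $G$.

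## 1 Introduction

Averaging is a basic step in distributed estimation and control, and in a wireless network it is natural to perform it by broadcasting. One transmission then serves all nodes in range. When links are one-way, however, the transmitter cannot tell how many nodes used its value, and a value used too often or too seldom biases the result.

Wu and Rabbat [1] describe this difficulty through two algorithms. Their unbiased algorithm converges to the average but requires every node to know its out-degree. Their biased algorithm drops the requirement and converges to a weighted mean. They point out that out-degrees may be hard to learn in a digraph, because a listener has no direct way to reply.

This article asks what exact averaging costs when the listeners are unknown. We show that if the network contains enough short, lightly overlapping round trips, the nodes can find them, however many other links conceal them. We also show that round trips are necessary, even for an algorithm designed for one topology, if it must tolerate extra links.

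### 1.1 Related Work

The broadcast gossip algorithm of Aysal et al. [2] converges to a random value. Companion variables [1, 3, 4] and push-sum [5] conserve the sum, provided that senders know their out-degrees or choose their receivers. Without such information, deterministic anonymous nodes cannot compute the average [6].

With ids, nodes can flood all $n$ values, or learn a Perron vector or their out-degrees [7, 8]. Each node then transmits on the order of $n$ numbers or more. Flooding a neighborhood to find reverse routes [9] is cheaper only if that neighborhood is small. Randomized sketches [10, 11] give approximations, at a cost polynomial in the inverse accuracy.

The closest work is that of Kuhn and Oshman [12]; see also [13]. They prove that exact counting with $B$-bit broadcasts needs $\Omega(n/B)$ rounds on a particular family of digraphs of diameter two. This settles the worst case, but it does not say which networks are hard.

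For two-way links, Ghaffari, Kuhn and Su [14] route in almost the mixing time, and [15, 16] give upper and lower bounds tailored to each topology. Covers by short, lightly overlapping cycles were introduced by Parter and Yogev [17], and directed length-constrained expander decompositions are constructed centrally in [18]. The distributed algorithms in this line of work send messages backward along links, which our nodes cannot do.

We borrow several tools: path counting for disjoint paths [19, 20], the cut-matching game [21, 22], the routing hierarchy of [14], routing through a random intermediate point [23], partitioning by sampled balls [24, 25], and the information method for set disjointness [26]. The new steps are a way to grow a router without reverse links, and a way to hide a node in an arbitrary topology.

### 1.2 Contributions and Paper Organization

Section 2 gives the model, in which the network is fixed, links are reliable, and ids come from a known range.

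Section 3 proves that the exact average can be reached in $\chi^{O(1)}N^{o(1)}$ expected rounds (Theorem 1). There is no assumption on degrees, balance or expansion.

Section 4 proves a converse (Theorem 2). Suppose that a topology has small degrees and that some algorithm averages quickly on it whatever links are added. Then its nodes can be covered by short, lightly overlapping closed walks.

Section 5 shows that the two bounds meet, up to a polynomial and $N^{o(1)}$, once links may also contain relays (Theorem 3). This holds for every strongly connected topology, with no degree restriction. Section 6 concludes.

### 1.3 Notation

We write $\operatorname{dist}(u,v)$ for directed distance and $\operatorname{dist}_F(u,v)$ for distance after deleting the node set $F$. Distances to or from deleted nodes are infinite. The symbol $e^{\pm\eta}$ denotes a number in $[e^{-\eta},e^{\eta}]$, and $\|\cdot\|$ is the Euclidean or spectral norm. Logarithms are binary unless written $\ln$. All implied constants are absolute.

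## 2 Framework for Broadcast Averaging

### 2.1 Network Model

The network is a digraph $G=(V,E)$ without loops, with $n\ge2$ nodes and diameter $D$. A link $u\to v$ means that $v$ receives every broadcast of $u$.

**Assumption 1.** The graph is fixed and strongly connected. Nodes have distinct ids in $\{1,\dots,N\}$. Each node knows $N$, its own id and the ids of its in-neighbors, and has private random bits.

### 2.2 Distributed Averaging

Node $v$ starts with a real value $x_v$ and maintains an estimate of $\bar x=\frac1n\sum_vx_v$. A message of our algorithm has $O(\log N)$ bits and at most one real number, which is a sum of distinct nodes' values. For binary values the whole message has $O(\log N)$ bits.

### 2.3 Time Models

In a *round*, every node broadcasts one message. In the asynchronous model of [1], each clock tick wakes one uniformly random node, which may broadcast.

Rounds can be simulated asynchronously. A node buffers what it hears. On waking, it sends its next message if it has the previous round's messages from all in-neighbors. Each interval in which all nodes wake completes another round. By the coupon collector bound, a round costs $O(n\log n)$ expected ticks.

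### 2.4 Round Trips

A closed walk has at least one link. A family of closed walks has *quality* $Q$ if each walk has at most $Q$ links and each node lies on at most $Q$ of the walks. We use three parameters.

- $\chi(G)$ is the least $Q$ such that every node set of even size can be split into pairs, with one closed walk through each pair, so that these walks have quality $Q$.
- $\kappa(G)$ is the least quality of a family covering all nodes.
- $\varphi(G)$ is the least quality of a family covering all links.

Adding links cannot increase $\chi$ or $\kappa$, and $D\le\chi\le2n$.

For example, the links of the binary de Bruijn digraph on $2^d$ nodes are words of length $d+1$. Cyclic shifts partition them into closed walks, so $\varphi$ and $D$ are $O(\log n)$. In contrast, take a binary out-tree and a binary in-tree with the same root and leaves. Again $D=O(\log n)$, but every closed walk contains the root, so $\kappa\ge\sqrt n$.

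## 3 Convergence in Finite Time

**Theorem 1.** *There is a randomized broadcast algorithm, depending only on $N$, with the following property under Assumption 1. Every estimate is always the mean of the values of some nonempty set of nodes. From some round $\tau$ on, all estimates equal $\bar x$, and*
$$\mathbb E\,\tau\le\chi(G)^{O(1)}\,2^{O(\sqrt{\log N\log\log N})}.$$

**Remark 1.** By Section 2.3, the expected number of asynchronous broadcasts until convergence is $n$ times a bound of the same form. The estimates are bounded, so they also converge in expectation and in mean square.

The proof occupies the remainder of this section.

### 3.1 Preliminaries and the Plan

Every node starts with a *token* $(1,x_v)$, and tokens are merged by addition. A node holding a token is a *terminal*. A token is sent only along a route already known to work, so no token is ever lost or duplicated.

The main task is a *pass* that reduces the expected number of terminals by a constant factor. If each node is near only a few terminals, flooding finds partners for them. To reach that situation, we build parallel computers inside crowded regions. Each one either collects many tokens or finds a small node set whose deletion breaks up the region.

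We may enlarge $N$ so that it exceeds any given constant. Let $\Phi\le4N$ be a guess for $\chi$, and set
$$\lambda=\lceil\log N\rceil+1,\qquad k=\lceil\sqrt{\lambda/\log\lambda}\,\rceil,\qquad b=\lceil\lambda/k\rceil,\qquad\beta=2^b,$$
$$\Gamma=\lambda^3(32\lambda)^k,\qquad\delta=\frac1{3\beta},\qquad\epsilon=\frac{\delta}{200\lambda^3\Gamma},\qquad\nu=\frac{25}{\epsilon^2},$$
$$M_*=\frac{48k\nu\lambda^3}{\delta},\qquad\rho_s=(12\lambda)^{k-s}\,\frac{4k\lambda^2\Phi}{\delta},\qquad J=\frac{36k\nu\lambda^6\Phi\rho_0}{\delta}.$$
Call a quantity *moderate* if it is at most $(\Phi\beta\Gamma)^{O(1)}$. All the parameters above are moderate, and $\beta\Gamma=2^{O(\sqrt{\log N\log\log N})}$.

Every subroutine has a fixed moderate budget of rounds, so the nodes stay in step. Messages of moderate length are split over several rounds. We write *whp* for probability $1-2^{-\Omega(\lambda^2)}$, conditional on the past. A pass involves $N^{O(1)}$ such events, so whp all of them occur.

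In a *flood*, selected nodes send their ids out to a prescribed distance. Each node accepts and relays only the first $M_*$ origins that reach it, with ties broken by id. A flood can be replayed with new contents, and it then reaches the same nodes.

### 3.2 Background

We use the Chernoff–Hoeffding bounds and the matrix Bernstein inequality [27]. The latter concerns independent centered $m\times m$ matrices with $\|X_i\|\le a$, such that $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$ are at most $\sigma^2$. It states that
$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge t\Big]\le2m\exp\big(-t^2/(2\sigma^2+2at/3)\big).$$

A *machine* on a node set $S$ consists of $2^q$ processors named by $\{0,1\}^q$, where $|S|<2^q\le2|S|$. Every node of $S$ hosts one or two processors. For each ordered pair of hypercube neighbors, the first host stores a walk to the second. The length of each walk, and the total number of visits to any node, are at most
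$$Q_*=2\lambda^5\Gamma J\rho_0 .$$
Forwarding along these walks simulates one hypercube step in a moderate number of rounds.

A hypercube sorts equal-sized blocks of records in $O(q^2)$ block exchanges [28]. Within the same bound it performs segmented sums and concurrent table lookups [29]. A machine can therefore do these operations in moderate time, with a moderate amount of data per processor. All machine computations below consist of a moderate number of these operations and local steps.

A set of nodes is *attached* to a machine if each has a known route to and from a host, and all these routes can be used together in moderate time. Hosts are attached.

### 3.3 Disjoint Paths Without Reverse Links

Sections 3.3 and 3.4 apply in any subgraph of $G$ whose nodes know their in-links. For a moderate $h$, form a layered graph with vertices $(z,i)$, $0\le i\le h$. Join $(z,i-1)$ to $(z',i)$ if $z=z'$ or $z\to z'$. Each node decides which of its copies are *allowed*.

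A *thread* is a path from layer $0$ to layer $h$ through allowed vertices. A *packing* is a family of vertex-disjoint threads.

**Lemma 1.** *Suppose the nodes allowed in layers $0$ and $h$ are attached to a machine. In moderate time the machine can find a packing that is maximal whp, and inform the nodes on it.*

*Proof.* Repeat the following step. Layer by layer, each allowed vertex counts the allowed paths from layer $0$ to itself. If the count is positive, it points to a random predecessor, chosen in proportion to the predecessors' counts, and extends that predecessor's sampled path. This uses only forward messages of moderate length.

Call a vertex $t$ of layer $h$ *live* if its count $c_t$ is positive. It obtains a uniformly random thread $P_t$ ending at $t$. Two sampled threads meet exactly when they have the same first vertex. For each such first vertex, the machine selects one of its threads uniformly and sends a notice along it. The vertices of the selected threads become disallowed.

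Suppose there are $a>0$ live vertices. Put $\mu(x)=\sum_t\Pr[x\in P_t]$, so that $\sum_x\mu(x)=(h+1)a$. The *peak* of a thread is its vertex of largest $\mu$, with ties broken in a fixed order. A peak has $\mu\ge1$, because the last vertex does. Let $g(x)=\sum_t\Pr[P_t\text{ has peak }x]$, so that $\sum_xg(x)=a$.

Fix a thread $P$ ending at $t$, with peak $x$. The event $P_t=P$ depends only on the pointers of vertices on $P$. Whether another sampled thread meets $P$ depends only on the pointers of vertices off $P$. Given $P_t=P$, the expected number of other sampled threads meeting $P$ is therefore at most $(h+1)\mu(x)$. By Jensen's inequality, $P$ is then selected with probability at least $1/((h+2)\mu(x))$.

Selected threads are disjoint, so $x$ is removed with probability at least $g(x)/((h+2)\mu(x))$. Let $f_t$ be the fraction of the threads ending at $t$ that the step destroys. Counting only those destroyed at their peak, Cauchy–Schwarz gives
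$$\mathbb E\sum_tf_t\ge\sum_{x:\,\mu(x)>0}\frac{g(x)^2}{(h+2)\mu(x)}\ge\frac a{(h+2)^2}.$$

The potential $\sum_{t\text{ live}}(1+\ln c_t)$ is at most $a(1+h\lambda)$, and it drops by at least $\sum_tf_t$. After $(h+2)^2(1+h\lambda)\lambda^2$ steps its expectation is $2^{-\Omega(\lambda^2)}$. Hence whp no thread remains. ∎

### 3.4 Building a Larger Machine

An existing machine will design its successor. The new walks are found directly in the network, so the bound $Q_*$ does not deteriorate from one machine to the next.

Let $m=2^q$ with $1\le q\le\lambda$, where $m$ is at most a moderate multiple of the existing machine's size. Consider $\lambda^3$ steps. In step $s$ the machine bisects $\{0,1\}^q$ and is given an arbitrary permutation $\sigma_s$ that maps each half onto the other.

The *arc* $(s,u)$ leads from $u$ to $\sigma_s(u)$. The *lazy walk* applies $\sigma_1,\sigma_2,\dots$ in order, each with probability $1/2$. Put $\eta_i=(6\lambda)^{i-k}/8$. For large $N$ we have $\eta_0\ge2^{-\lambda}$.

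**Lemma 2.** *The machine can choose the bisections so that, whp, every transition probability of the lazy walk is $e^{\pm\eta_0}/m$.*

*Proof.* We follow [21, 22]. The transition matrix of the steps so far is doubly stochastic. Let $a_v$ be its column $v$ minus the uniform probability vector, and let $\psi=\sum_v\|a_v\|^2$. A further permutation $\sigma$ lowers $\psi$ by $\frac14\sum_v\|a_v-a_{\sigma(v)}\|^2$.

Draw a random sign vector $\xi$ and put $y_v=\langle\xi,a_v\rangle$. The machine finds these numbers, up to a common shift, by applying the earlier averaging steps to $\xi$. It bisects at their median $y_*$. Since $\sum_vy_v=0$,
$$\sum_v(y_v-y_{\sigma(v)})^2\ge2\sum_v(y_v-y_*)^2\ge2\sum_vy_v^2 ,$$
and the last expression has mean $2\psi$.

Let $\theta=2\ln(8m)$. Integrating Hoeffding's inequality gives
$$\mathbb E\sum_{v,w}\big((y_v-y_w)^2-\theta\|a_v-a_w\|^2\big)_+\le4e^{-\theta/2}\cdot2m\psi=\psi .$$
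Thus $\theta\,\mathbb E\sum_v\|a_v-a_{\sigma(v)}\|^2\ge\psi$, and each step multiplies $\mathbb E\psi$ by at most $1-1/(4\theta)$. After $\lambda^3$ steps, $\psi\le2^{-4\lambda-2}$ whp, which suffices. ∎

The next lemma adapts the hierarchy of [14] to one-way arcs.

**Lemma 3.** *Suppose the conclusion of Lemma 2 holds. In moderate time the machine can build tables that, whp, define for all $u,v$ a random path $P(u,v)$ from $u$ to $v$, with at most $\Gamma$ arcs, such that*
$$\frac1m\sum_{u,v}\mathbb E[\text{uses of }e\text{ by }P(u,v)]\le\Gamma\qquad\text{for every arc }e.$$
*It can draw a moderate number of independent such paths per processor in moderate time, whp.*

*Proof.* A level-$i$ *cell* is the set of strings with a given prefix of length $\min(ib,q)$. Let $m_i$ be its size, so that $m_0=m$ and $m_k=1$. Put $\gamma_i=\lambda^3(32\lambda)^i$.

A level-$i$ *sampler* gives each $u$ a random path starting at $u$, with these properties:

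- It ends at each point of $u$'s cell with probability $e^{\pm\eta_i}/m_i$, and nowhere else.
- It has at most $\gamma_i$ arcs.
- The expected uses of any arc, summed over $u$, are at most $\gamma_i$.

The lazy walk is a level-$0$ sampler. Given a level-$i$ sampler with $i<k$, write $\eta=\eta_i$ and $\gamma=\gamma_i$.

*Steering.* Let $C$ be a level-$(i+1)$ cell inside the cell of $u$. Concatenate two successive samples starting at $u$, and condition on ending in $C$. The condition has probability at least $1/(2\beta)$, so $\beta\lambda^2$ trials suffice whp. Each point of $C$ is then the endpoint with probability $e^{\pm2\eta}/m_{i+1}$.

Conditioning multiplies the probability of any first half by at most $e^{2\eta}$. The probability of a given second half is at most $e^{2\eta}/m_{i+1}$ times its probability under the sampler of its starting point. Suppose the requests $(u,C)$ carry nonnegative weights with
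$$\sum_C\omega(u,C)\le2,\qquad\sum_u\omega(u,C)\le m_{i+1}.\tag{1}$$
Then the weighted expected use of any arc is at most $3e^{2\eta}\gamma\le4\gamma$.

*The next sampler.* For each $u$, store $d=\lambda^2/\eta_0^2$ independent paths steered to its own level-$(i+1)$ cell. In one such cell, let $P_{uv}$ be the fraction of $u$'s paths that end at $v$. Let $\bar P$ have all entries $1/m_{i+1}$.

By Chernoff's bound, whp all column sums of $P$ are $e^{\pm3\eta}$, and the stored paths of all cells together use each arc at most $8\gamma d$ times.

Also $\|\mathbb EP-\bar P\|\le e^{2\eta}-1\le1/4$. The matrix $P-\mathbb EP$ is a sum of independent terms $e_u(e_v-p_u)^T/d$, where $v$ is a sampled endpoint and $p_u$ is its law. Matrix Bernstein applies with $a=\sigma^2=2/d$. Hence $\|P-\bar P\|\le1/2$ whp.

The new sampler follows $t=2\lambda$ uniformly chosen stored paths in succession. Because $(P-\bar P)\bar P=0$,
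$$P^t=\bar PP^{t-1}+(P-\bar P)^t .$$
So $m_{i+1}(P^t)_{uv}$ is within $m2^{-t}\le\eta$ of a number $e^{\pm3(t-1)\eta}$. It is therefore $e^{\pm3t\eta}=e^{\pm\eta_{i+1}}$. The powers $P^s$, $s\le t$, have column sums at most $2$. The total expected use of an arc is thus at most $16t\gamma=\gamma_{i+1}$, and the length is at most $2t\gamma$. This is a level-$(i+1)$ sampler, and drawing from it takes $t$ lookups.

*The paths.* To draw $P(u,v)$, start at $u$ and steer successively into the cells of $v$ at levels $1,\dots,k$. Give each pair $(u,v)$ weight $1/m$. The total weight heading for a cell equals its size. The position at level $i\ge1$ is within a factor $2$ of uniform on its cell. Hence (1) holds at every level. Both the length and the weighted use of an arc are at most $4\sum_{i<k}\gamma_i\le\Gamma$. ∎

**Lemma 4.** *Let a nonempty set $Y$ be attached to a machine on $S$, with $|Y|\le J|S|$, and let $L<\rho_0$. In moderate time the machine produces $2\lambda^3$ node sets, called separators, each of size at most $(L+1)|Y|/J$. It then builds a machine on a set $S'\subseteq Y$, or stops, in which case we put $S'=\emptyset$. Whp, for every $a\ge1$, one of the following holds:*

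1. *For some separator $F$ and some $A,B\subseteq Y$ of size at least $a$, we have $\operatorname{dist}_F>L$ on $A\times B$.*
2. *$|Y\setminus S'|\le64\lambda^3\Gamma a$.*

*Proof.* Choose $|Y|<m\le2|Y|$ and assign one or two points of $\{0,1\}^q$ to each node of $Y$. Bisect as in Lemma 2.

To map one half onto the other, compute $J$ packings in succession, each in a fresh layered graph with $h=L$. Layer $0$ allows the nodes with an unmatched point in the first half. Layer $L$ allows those with an unmatched point in the second half. The other layers allow all nodes. Each thread matches two points and supplies a walk for that arc. Match the leftover points by *fake* arcs, and do the same in the other direction.

For each direction, the separator $F$ is the set of nodes on the packing with the fewest threads. It has the stated size. By maximality, every walk of at most $L$ links from a leftover point's node to a leftover point's node in the other half meets $F$. So if alternative 1 fails, each direction has fewer than $2a$ fake arcs, and there are at most $4\lambda^3a$ in total.

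Apply Lemma 3. Call a path *dirty* if it uses a fake arc, and put
$$B(u)=\frac1m\sum_w\big(\Pr[P(u,w)\text{ dirty}]+\Pr[P(w,u)\text{ dirty}]\big).$$
Using $\lambda^2$ samples per point, the machine whp accepts all points with $B\le1/8$ and none with $B>1/4$. If alternative 1 fails, then $\sum_uB(u)\le8\lambda^3\Gamma a$, so at most $64\lambda^3\Gamma a$ points are rejected. Let $S'$ be the set of nodes with an accepted point.

Place a new hypercube on $S'$, representing each processor by an accepted point of its host. For neighboring processors represented by $u$ and $v$, draw $w$ uniformly and concatenate $P(u,w)$ and $P(w,v)$. Repeat until the result is not dirty; each trial succeeds with probability at least $1/2$.

These paths have at most $2\Gamma$ arcs and use each arc at most $8\lambda\Gamma$ times in expectation. By Chernoff's bound they use it at most $\lambda^2\Gamma$ times whp. A node occurs at most $2\lambda^3J(L+1)$ times in all the packings. Replacing arcs by their walks therefore meets the bound $Q_*$.

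The machine checks this bound by sorting and sends the walks to their hosts. It stops if the check fails, if $S'$ is empty, or if a sampling step exhausts its budget. ∎

### 3.5 Thinning Out the Terminals

A pass maintains a *working graph*, initially $G$, and a set of *active* terminals, initially all of them. Both only shrink. Distances now refer to the working graph.

Stage $s=0,1,\dots$ is executed as long as $M=N/\beta^s$ is at least $M_*$. There are at most $k$ stages. The invariant at the start of stage $s$ is
$$\text{every node }z\text{ has at most }M\text{ active terminals }u\text{ with }\operatorname{dist}(u,z)\le\rho_s.\tag{2}$$
It holds trivially for $s=0$. Put $r=\rho_{s+1}$, $\ell=4r$ and $L=2\lambda\ell$, so that $\rho_s=3\lambda\ell$.

An active terminal $v$ is *crowded* if
$$K(v)=\{u\text{ active}:\operatorname{dist}(u,v)\le2r,\ \operatorname{dist}(v,u)\le2r\}$$
has more than $\delta M$ members.

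Let $I$ be the largest integer with $\epsilon2^{-I}M\ge\lambda^2$; then $0\le I<\lambda$. Put $p_i=2^{i-I}$ and $a_i=\epsilon p_iM$. The stage begins with $\nu$ iterations of the following procedure.

1. Each active terminal becomes a *center* with probability $\lambda^2/(\delta M)$. It also draws an independent uniform number in $[0,1]$, and belongs to $T_i$ if this number is at most $p_i$.
2. The centers flood to distance $\rho_s$. The nodes that accept a center $c$ form its *territory*. The next step is run for all centers in parallel, each in the subgraph induced by its territory.
3. Start with the machine on $S_0=\{c\}$. For phases $i=0,\dots,I$, do the following.
   - Compute $J$ successive packings, each in a fresh layered graph with $h=2\ell$. Layers $0$ and $2\ell$ allow $S_i$. Layer $\ell$ allows the members of $T_i$ not yet recruited in this phase. The other layers allow all nodes.
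   - The middle node of each thread is *recruited*, and the thread attaches it to the machine. Let $Y_i$ be the set of recruits. The nodes on the packing with the fewest threads form a separator.
   - A recruit that still has its token sends it to the machine, choosing one machine if there are several. The machine adds these tokens and gives the result to one host, which sets it aside until the pass ends.
   - If $i<I$, apply Lemma 4 to $Y_i$ to obtain the machine on $S_{i+1}$. Stop if no machine results.
4. Delete from the working graph every separator of size at most $(L+1)M/J$; its nodes are notified along their threads. All recruits and all deleted terminals become inactive.

**Lemma 5.** *If (2) holds, then whp no active terminal is crowded after the $\nu$ iterations.*

*Proof.* Fix $v$. Let $U$ be the set of terminals counted in (2) for $z=v$ at the start of the stage. Consider
$$\Psi=\#\{(u,u')\in U^2:\operatorname{dist}\le\ell\}+\#\{(u,u')\in U^2:\operatorname{dist}\le L\}+M\cdot\#\{u\in U\text{ active}\}.$$
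This never increases and is at most $3M^2$. We show that an iteration that starts with $v$ crowded lowers $\Psi$ by at least $\epsilon^2M^2/8$ whp. A terminal that ceases to be crowded never becomes crowded again, so this proves the lemma.

Let $K=K(v)$. All distances between members of $K$ are at most $\ell$. Whp $K$ contains a center $c$, and by (2) no node is reached by more than $M_*$ centers. The territory of $c$ is then its whole out-ball of radius $\rho_s$.

Recruits of phase $i$ are within $(i+1)\ell\le\lambda\ell$ of $c$ in both directions. So they lie in $U$, their mutual distances are at most $L$, and walks of at most $L$ links from them stay in the territory. Whp we also have
$$|U\cap T_i|\le2p_iM,\qquad|K\cap T_i|\ge\delta p_iM/2 .$$
By the choice of $J$, every separator of phase $i$ then has at most $a_i/(16\lambda)$ nodes. It is deleted in step 4, since $|Y_i|\le M$.

For a node set $F$, let $E_F$ be the set of pairs in $U^2$ with $\operatorname{dist}\le\ell<\operatorname{dist}_F$ or $\operatorname{dist}\le L<\operatorname{dist}_F$. Call $F$ *weak* if $|E_F|\le\epsilon^2M^2/8$. Deleting a separator that is not weak gives the required drop. Assume therefore that all separators of $c$ are weak.

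We claim that whp
$$\text{no weak }F\text{ with }|F|\le\frac{a_i}{16\lambda}\text{ has }A\times B\subseteq E_F\text{ with }A,B\subseteq T_i,\ |A|,|B|\ge a_i.\tag{3}$$
Fix $F$ and put $t=\lfloor a_i/4\rfloor$. Count the sequences of $t$ pairs from $E_F$ whose $2t$ entries are distinct and lie in $T_i$. The expected count is at most $(|E_F|p_i^2)^t\le(a_i^2/8)^t$. Sets $A,B$ as in (3) would give at least $(a_i/2)^{2t}$ such sequences, so they exist with probability at most $2^{-t}$. There are at most $2^{a_i/16}$ choices of $F$, and $a_i\ge\lambda^2$. This proves (3).

We now show by induction that $Y_i$ contains all but $2a_i$ members of $K\cap T_i$. In phase $0$ there are at most $2p_0M<J$ recruits. Some packing is therefore empty, and its maximality shows that all of $K\cap T_0$ is recruited.

Suppose the statement holds in phase $i<I$. Property (3) excludes alternative 1 of Lemma 4. Hence
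$$|S_{i+1}\cap K|\ge\delta p_iM/2-2a_i-64\lambda^3\Gamma a_i\ge2a_i=a_{i+1}.$$
Let $F$ be the recruiting separator of phase $i+1$, and let $u\in K\cap T_{i+1}$ remain unrecruited. By maximality, no thread with middle node $u$ avoids $F$. So $E_F$ contains either $(S_{i+1}\cap K)\times\{u\}$ or $\{u\}\times(S_{i+1}\cap K)$. Since $S_{i+1}\subseteq T_{i+1}$, property (3) allows each case for fewer than $a_{i+1}$ nodes $u$. This completes the induction.

In phase $I$, at least $\delta M-2\epsilon M\ge\delta M/2$ members of $K$ are recruited. Thus $\Psi$ drops by at least $\delta M^2/2$. ∎

A node may still be near many terminals that it cannot reach in return. The stage ends with a step that deals with this.

Each active terminal $u$ draws a radius $r_u$ uniformly from $\{r,\dots,2r-1\}$. Independently, with probability $\lambda^2/(\delta M)$, it becomes a *landmark* and floods to distance $r_u$. The *label* of a node is the set of landmarks it accepts. Nodes broadcast their labels, and links between different labels are deleted.

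**Lemma 6.** *Suppose (2) holds and no terminal is crowded. After this step, (2) holds whp for stage $s+1$. Apart from an event of probability $2^{-\Omega(\lambda^2)}$, any given closed walk of at most $\Phi$ links in the working graph loses a link with probability at most $1/(4k)$.*

*Proof.* Whp no node is reached by more than $M_*$ landmarks. Using distances before the step, put
$$B(z)=\{u\text{ active}:\operatorname{dist}(u,z)\le r_u\}.$$
Whp every difference $B(z)\setminus B(z')$ of size above $\delta M$ contains a landmark. Nodes with equal labels therefore have $|B(z)\setminus B(z')|\le\delta M$.

Fix $z$, and let $X$ be the set of active terminals that reach $z$ within $r$ links after the step. Then $X\subseteq B(z)$, and every $v\in X$ has the label of $z$. So all but $\delta M$ members of $X$ were within distance $2r$ of $v$ before the step.

Hence at least $|X|^2-2\delta M|X|$ ordered pairs in $X$ were within $2r$ in both directions. No terminal was crowded, so there were at most $\delta M|X|$ such pairs. Thus $|X|\le3\delta M=M/\beta$.

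Along the given closed walk, $\operatorname{dist}(u,\cdot)$ varies by at most $\Phi$. A landmark $u$ therefore distinguishes two of its nodes with probability at most $\Phi/r$. Since $2r+\Phi\le\rho_s$, at most $M$ terminals can do so. The total probability is at most $\lambda^2\Phi/(\delta r)\le1/(4k)$. ∎

### 3.6 Proof of Theorem 1

After the stages, (2) holds whp with $M<M_*$ and radius at least $\Phi$. The pass ends as follows.

The active terminals flood to distance $\Phi$. They replay the flood to announce the ids they accepted and a fair coin. Two terminals that accepted each other are *partners*. A terminal with tails and a partner with heads sends its token to one such partner, using another replay. Finally, each node adds up the tokens it holds, including those set aside.

A pass takes a moderate number of rounds and creates no new terminals. Whatever $\Phi$ and the random choices are, tokens travel only along established routes. They therefore always record the sizes and sums of the parts of a partition of $V$.

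Suppose $\Phi\ge\chi$ and the pass starts with $t\ge2$ terminals. For the analysis, fix $\lfloor t/2\rfloor\ge t/3$ disjoint pairs of terminals, with closed walks of quality $\Phi$.

An iteration has at most $t\lambda^2/(\delta M)$ centers in expectation. Each deletes at most $3\lambda^4$ separators of size at most $\rho_0M/J$. The expected number of nodes deleted in the pass is thus at most
$$\frac{3k\nu\lambda^6\rho_0\,t}{\delta J}=\frac t{12\Phi}.$$
Each deleted node lies on at most $\Phi$ of the fixed walks. So deletions break at most a quarter of these walks in expectation. By Lemma 6, labels break at most another quarter. Up to an $o(1)$ error from the exceptional events, at least $t/6$ walks survive in expectation.

Consider a pair whose walk survives. If either terminal was recruited, it gave up its token. Otherwise both are still active and become partners, and each gives up its token with probability at least $1/4$. In expectation, at least $t/12-o(1)$ terminals give up their tokens.

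Each machine can keep at most one of these nodes a terminal. The expected number of machines is at most $k\nu\lambda^3t/(\delta M_*)=t/48$. The pass therefore lowers the expected number of terminals by at least $t/20$. After $\lambda^2$ passes, whp only the token $(n,\sum_vx_v)$ remains.

A *run* consists of $\lambda^2$ passes followed by $\Phi$ further rounds. In each of these rounds, every node broadcasts a copy of the token of largest count that it has held or heard announced. Its estimate is that token's sum divided by its count. Since $D\le\chi$, a run with $\Phi\ge\chi$ whp makes every estimate exact, permanently.

Execute runs with $\Phi=1,2,4,\dots$. Once $\Phi\ge2N$, repeat that value forever. The runs up to the first with $\Phi\ge\chi$ take the time stated in the theorem. Every later run takes $N^{O(1)}$ rounds, and it is needed only if the preceding one failed, which has probability $2^{-\Omega(\lambda^2)}$. The bound on $\mathbb E\tau$ follows. ∎

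## 4 Lower Bound on the Number of Rounds

We now allow the algorithm to be designed for $G$. Nodes are still not told their positions in $G$, and the network may contain further links.

For a node $y$, let $F_y$ consist of its in-neighbors, its out-neighbors, and the in-neighbors of its out-neighbors, excluding $y$. Put $f=\min_y|F_y|$. If all in-degrees and out-degrees are at most $\Delta$, then $f\le2\Delta^2$.

**Theorem 2.** *Let $G$ be strongly connected, $N\ge2n$ and $B\ge\log N$. Suppose a randomized algorithm with $B$-bit messages gives all nodes the exact average after $R$ rounds, with probability at least $2/3$. Suppose it does so on every network obtained by adding links to $G$, for all ids and all binary values. Then $D\le R$ and*
$$\kappa(G)=O\big(R^2B^2(R\log^2n+f)\log n\big).$$

The idea is to disguise $y$ as another node that is too poorly connected to confirm who hears it.

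Append the sender's id to every message. Add a first round in which ids are announced, and a last round in which an answer can be announced. There are now $R'=R+2$ rounds, and each node broadcasts $w=O(RB)$ bits in total. Fix $y$ with $|F_y|=f$.

We use three facts from [26] about the Hellinger metric, defined by $H^2(P,P')=1-\sum_x\sqrt{P(x)P'(x)}$.

- Total variation distance is at most $\sqrt2H$.
- If a fair bit selects between $P$ and $P'$, its mutual information with the sample is at least $H^2(P,P')$.
- If $P_{ab}$ is the transcript law of a two-party private-coin protocol on inputs $a,b$, then $H(P_{ab},P_{a'b'})=H(P_{ab'},P_{a'b})$.

**Lemma 7.** *Assume the hypotheses of Theorem 2, and let $F_y\subseteq F\subseteq V\setminus\{y\}$. Let $z_1,\dots,z_K$ be distinct nodes outside $F\cup\{y\}$. Suppose that, whenever $i\ge j$, the graph $G-F-y$ has no walk from $z_i$ to $z_j$ with between $1$ and $R'$ links. Then $K<3\cdot10^8|F|w^2$.*

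*Proof.* Otherwise, discard nodes until $K=3\cdot10^8|F|w^2$, and put $u=10^4|F|w$. Let $A\subseteq F$ be the set of out-neighbors of $y$.

*The networks.* Reserve two ids for each index $i$. A fair bit $W_i$ selects the id of $z_i$, and its value is $i\bmod2$. All other nodes except $y$ have fixed ids and value $0$.

Choose a uniform set $U$ of $u$ indices, a uniform index $j\notin U$, and a uniform subset $S\subseteq U$. Add links from every in-neighbor of $y$ to every $z_i$. For $i\in S$, add links from $z_i$ to all of $A$. Let $Z_j$ be the resulting set of in-neighbors of $z_j$.

A parameter $\alpha\in\{\bot,0,1\}$ determines the role of $y$. If $\alpha=\bot$, then $y$ is absent. Otherwise $y$ hears exactly $Z_j$, has value $j\bmod2$, and uses id number $\alpha$ of the two reserved for $j$.

When $\alpha=1-W_j$, the ids are distinct and the network contains $G$. Its average determines $j\bmod2$. Fix a random tape for each id so that, in this case, a designated node of $A$ announces $j\bmod2$ with probability at least $2/3$. We run the same deterministic rules for the other values of $\alpha$, extending them arbitrarily where needed.

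*A two-party simulation.* Fix $U$ and $j$. Alice knows $\alpha$ and $S$, and simulates $A$ and $y$. Bob knows $W$ and simulates all other nodes. Their transcript consists of three parts:

- $\Pi$, the broadcasts of $F$;
- $\Pi_U$, the broadcasts of the nodes $z_i$ with $i\in U$;
- $\Pi_j'$, the broadcasts of $Z_j$.

These suffice for both simulations. Regard $\alpha$ and $W_j$ as the inputs, and $S$ and the other bits of $W$ as private coins. Let $P_{\alpha b}$ be the transcript law when $W_j=b$. Expectations below are over $U$, $j$ and a fair bit $b$.

*The transcript reveals little about $W_j$.* Take $\alpha=\bot$ and fix $U$. The execution does not depend on $j$. Every added link has an endpoint in $F$. By the hypothesis on walks, $\Pi_j'$ is therefore a function of $\Pi$ and $W_1,\dots,W_{j-1}$. The chain rule gives
$$\sum_{j\notin U}I(W_j;\Pi,\Pi_U,\Pi_j')\le\sum_jI(W_j;\Pi,\Pi_U\mid W_1,\dots,W_{j-1})\le(|F|+u)w.$$
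Dividing by $K-u$, we obtain
$$\mathbb E\,H^2(P_{\bot0},P_{\bot1})\le10^{-4}.\tag{4}$$

*The transcript reveals little about an exact copy.* If $\alpha=W_j$, then $y$ broadcasts exactly what $z_j$ does. The execution is the same as with $y$ absent and $j$ added to $S$.

Fix $U^+=U\cup\{j\}$, in which $j$ is uniform. Let $S^+$ be a uniform subset of $U^+$, with indicator bits $S_j^+$, and run the network without $y$ using $S^+$. Given $W$, the string $\Pi$ determines the whole transcript. The indicators are independent of each other and of $W$, so
$$\sum_{j\in U^+}I(S_j^+;\Pi\mid W)\le|F|w .$$
By the same independence, conditioning only on $W_j$ cannot increase the information that the transcript carries about $S_j^+$. Dividing by $u+1$ gives
$$\mathbb E\,H^2(P_{\bot b},P_{bb})\le10^{-4}.\tag{5}$$

*Conclusion.* With $\bar b=1-b$,
$$H(P_{\bar bb},P_{\bot\bar b})=H(P_{\bar b\bar b},P_{\bot b})\le H(P_{\bar b\bar b},P_{\bot\bar b})+H(P_{\bot\bar b},P_{\bot b}).$$
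By (4) and (5), the cases $\alpha=1-W_j$ and $\alpha=\bot$ have transcripts within $0.03$ in average total variation.

When $\alpha=\bot$, the announced bit is independent of $j$ given $U$. It equals $j\bmod2$ with probability at most $(K/2)/(K-u)\le5/9$. Since $5/9+0.03<2/3$, this is a contradiction. ∎

*Proof of Theorem 2.* If $\operatorname{dist}(u,v)>R$, the estimate of $v$ does not depend on $x_u$. Hence $D\le R$.

Seymour [30] proved that all cycles of a digraph on at most $n$ vertices can be destroyed by deleting $O(\tau^*\log n\log\log n)$ vertices. Here $\tau^*$ is the least total weight of a nonnegative vertex weighting that gives every cycle weight at least one. Apply this with all weights $1/g$. For a suitable integer $g=O(\log^2n)$, a digraph with no cycle of length at most $g$ then has an acyclic induced subgraph on at least half its vertices.

We cover $V$ greedily. Let $Z\ne\emptyset$ be the set of nodes not yet covered. Take a maximal family of node-disjoint closed walks, each meeting $Z$ and having at most $gR'$ links. Its size $p$ is positive, because $D\le R$. Let $F$ consist of $F_y$ and the nodes of these walks, excluding $y$. Then $|F|\le p(gR'+f)$.

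On $Z\setminus(F\cup\{y\})$, draw an arc from $z$ to $z'$ when $G-F-y$ has a walk from $z$ to $z'$ with between $1$ and $R'$ links. Loops are permitted. By maximality, this digraph has no cycle of length at most $g$. An acyclic half of it, listed in topological order, satisfies the hypothesis of Lemma 7. Therefore
$$|Z|=O(w^2|F|)=O\big(p\,w^2(gR'+f)\big).$$
The family covers at least $p$ nodes of $Z$. So $O(w^2(gR'+f)\log n)$ successive families cover $V$, and each node lies on at most one walk per family. This gives the stated quality. ∎

## 5 Optimal Convergence Time

A *realization* of a strongly connected digraph $G$ is obtained by replacing each link with a directed path through zero, one or two new *relay* nodes, and then adding arbitrary links. Relays are ordinary nodes, with ids and values.

Assume $N\ge2(|V|+2|E|)$. Fix a message length $B=\Theta(\log N)$ sufficient for Theorem 1 on binary values. Let $T^*(G)$ be the least $R$ for which some algorithm, possibly designed for $G$, gives all nodes the exact average after $R$ rounds with probability at least $2/3$. It must do so on every realization, for all ids and all binary values.

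**Theorem 3.** *Under these conventions, every strongly connected $G$ satisfies*
$$\Omega\Big(\big(\Lambda/\log^5N\big)^{1/3}\Big)\le T^*(G)\le\Lambda^{O(1)}\,2^{O(\sqrt{\log N\log\log N})},\qquad\Lambda=\max\{D,\varphi(G)\}.$$
*The algorithm of Theorem 1 attains the upper bound without knowing $G$. In particular, its expected time on every realization is at most $T^*(G)^{O(1)}N^{o(1)}$.*

*Proof.* For the upper bound, we show that every realization has $\chi\le30\Lambda^2$. Added links can be ignored. The remaining graph has a cover of its links by closed walks of length at most $3\Lambda$, with each node on at most $\Lambda$ of them. Its underlying undirected graph has a spanning tree of depth at most $5\Lambda$.

Given a node set of even size, choose the pairing whose tree paths have least total length. These paths are edge-disjoint, since two paths sharing an edge could be re-paired more cheaply; see [31].

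For each path, take one covering walk for each of its edges. These walks join into a closed walk through the pair, with at most $10\Lambda\cdot3\Lambda$ links. A node lies on at most $\Lambda$ covering walks, and each of those serves at most $3\Lambda$ tree edges. So a node lies on at most $3\Lambda^2$ of the new walks. Theorem 1 and Markov's inequality give the upper bound.

For the lower bound, put two relays in every link, and call the result $G'$. If $y$ is the first relay of a link, then $|F_y|=2$. Every network obtained by adding links to $G'$ is a realization of $G$. With $R=T^*(G)$, Theorem 2 gives $D\le R$ and $\kappa(G')=O(R^3\log^5N)$.

A closed walk through a relay traverses the corresponding link of $G$. Hence $\varphi(G)\le\kappa(G')$, and the lower bound follows. ∎

**Remark 2.** On every realization, the nodes can agree on some initial value in $O(D)$ rounds by flooding the value of the smallest id. Thus, up to polynomials and $N^{o(1)}$, the parameter $\varphi(G)$ measures the additional cost of agreeing on the average. Section 2.4 gives two bounded-degree topologies of logarithmic diameter. For $N$ polynomial in $n$, exact averaging takes $n^{o(1)}$ rounds on all realizations of the first, and $n^{\Omega(1)}$ rounds on some realizations of the second.

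## 6 Conclusion and Future Work

We have given an exact broadcast averaging algorithm that needs no out-degree information and whose running time is governed by the round trips the network contains. We have also shown that round trips are necessary when extra links must be tolerated. For the realizations of any fixed topology, these results determine the optimal time up to a polynomial and a subpolynomial factor.

The algorithm is not a linear iteration, and it does not detect convergence. Its exponents are large and have not been optimized. For $N$ polynomial in $n$, the bound improves on flooding only when $\chi\le n^c$ for a small constant $c$. A bound nearly linear in $\chi$ would extend the improvement to geometric networks.

Without relays, our upper bound is in terms of $\chi$ and our lower bound is in terms of $\kappa$, and we do not claim that they match. It also remains to treat networks whose listeners change over time.
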